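# Differentially Private Posted Prices for Online Slicing in Multi-Tenant Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DPoS algorithm of Zhao et al. rents $C$ resources with linear costs to tenants who arrive online. It is designed to protect the tenants' information and to achieve a logarithmic competitive ratio $\alpha$, but its prices can reveal individual demands exactly. We study which ratio is possible when the whole price sequence must be $(\varepsilon,\delta)$-differentially private. We assume known bounds on the net value densities and on the number $N$ of tenants, an arrival sequence fixed in advance, and demands of at most $1/B$ of each capacity. For every fixed $\kappa>0$, our private prices have ratio $O(\alpha)$ once $B$ exceeds $C^{\kappa}/\varepsilon$ by a polylogarithmic factor. With $\sqrt C$ in place of $C^\kappa$, the ratio can be brought arbitrarily close to $\alpha$. We also prove a lower bound for all jointly private online algorithms. Suppose that $\varepsilon$ is constant and that the density spread, $N\ge C^2$ and $1/\delta\ge C$ are polynomial in $C$. Then, for $2^{11\sqrt{\log C}}\le B\le C$, the best private ratio is $\log C\cdot C^{\Theta(1/\log B)}$ up to constant factors.

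## 1 Introduction

In network slicing, a mobile virtual network operator (MVNO) rents bundles of computation, storage and bandwidth to tenants. Requests must be answered as they come. The tenants are often competitors, so their demands and valuations are trade secrets. Since every node and link has its own capacity, the number $C$ of resources can be large.

Zhao et al. [1] address this problem with the posted-price algorithm DPoS, which builds on the single-resource mechanism of Tan et al. [2]. Their main result, Theorem 2 of [1], concerns unit costs $q_c$ and value densities in $[\underline{p_c},\overline{p_c}]$. It states that DPoS has the optimal competitive ratio

$$1+\ln\frac{\sum_c(\overline{p_c}-q_c)}{\min_c(\underline{p_c}-q_c)}.\tag{1}$$

The proof treats demands as infinitesimal. For $C\ge2$ it also needs a further hypothesis, which we explain in Section 2.

Although DPoS never asks for a valuation, it does not hide the tenants from one another. Above a threshold, each price is an injective function of the load. The prices before and after a transaction then disclose the amounts rented. The usual remedy is to add noise to every load. However, one tenant may affect all $C$ loads, so this remedy needs each capacity to hold about $\sqrt C$ requests. The same requirement appears in offline private packing [11].

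We show that much less capacity is enough. Our algorithm raises prices in rare random jumps. It records the accepted tenants in several ledgers, and it moves a tenant that has influenced many jumps to a ledger where jumps are rarer. We also show that a loss of the kind this incurs is unavoidable.

In the following summary, the assumptions are those of Section 2: bounded net value densities, demands at most $1/B$, and at most $N$ tenants fixed in advance. The quantity $\alpha$ is the ratio (1) expressed through net values, and $\ell=2\ln(8NC/\delta)$.

- **Private prices below the square-root capacity.** For every fixed $\kappa>0$, differentially private item prices achieve ratio $O(\alpha)$ when $B\ge C^\kappa\operatorname{poly}(\alpha,\ell)/\varepsilon$ (Theorems 1 and 4).
- **The leading constant.** When $B\ge \sqrt C\operatorname{poly}(\alpha,\ell,1/\eta)/\varepsilon$, a simpler private algorithm has ratio $(1+\eta)\alpha$ and keeps the $O(NC)$ running time of DPoS (Theorem 2).
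- **A lower bound of matching form.** Let $\varepsilon$ be constant, and let the density spread, $N\ge C^2$ and $1/\delta\ge C$ be polynomial in $C$. For $2^{11\sqrt{\log C}}\le B\le C$, the best ratio of a jointly private online algorithm is $\log C\cdot C^{\Theta(1/\log B)}$ up to constant factors (Theorems 3 and 4).

With these polynomial parameters, privacy is therefore compatible with ratio $O(\alpha)$ exactly when $B\ge C^{\Omega(1)}$. Without privacy, $B$ of order $\log C$ suffices.

Section 2 gives the model and Section 3 the algorithms. Section 4 contains the proofs, Section 5 discusses earlier work, and Section 6 concludes.

## 2 Problem Formulation

There are $C$ resources. Resource $c$ has capacity $1$ and unit cost $q_c\ge 0$. At most $N$ tenants arrive, one at a time. The *type* of tenant $n$ consists of a valuation $v_n$ and a nonzero demand vector $d_n=(d_n^c)_c\ge0$. Its *net value* is $u_n=v_n-q\cdot d_n$. The offline social welfare is

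$$\mathrm{OPT}=\max\Big\{\sum_n u_nx_n:\ \sum_n d_n^cx_n\le1\ \text{for all } c,\ \ x_n\in\{0,1\}\Big\}.$$

The MVNO knows $N$, the costs, a positive integer $B$, and numbers $0<L\le U_c$ such that

$$\|d_n\|_\infty\le \frac1B,\qquad L\le \frac{u_n}{d_n^c}\le U_c\quad\text{whenever } d_n^c>0.\tag{2}$$

In particular, $u_n\ge L\|d_n\|_\infty$. Throughout, $\log$ has base $2$.

| Notation | Description |
|---|---|
| $\Gamma=\sum_cU_c/L$ | Density spread, always at least $C$ |
| $\alpha=1+\ln\Gamma$ | Benchmark ratio |
| $\varepsilon,\delta\in(0,1]$ | Privacy parameters |
| $\ell=2\ln(8NC/\delta)$ | Logarithmic factor |
| $W$ | Sum of $u_n$ over the tenants accepted online |

We impose (2) on net values because the bounds on $v_n/d_n^c$ in [1] do not suffice for its theorem. Take $C=2$, $\underline{p_c}=\overline{p_c}=1$, $q_c=1/4$, and one tenant with $d=(t,t)$ and $v=t$. DPoS asks for $2t$ and earns nothing, whereas $\mathrm{OPT}=t/2$.

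The proof in [1] takes for granted that every tenant can afford the opening prices, that is, $v_n\ge\sum_c\underline{p_c}d_n^c$. Under this hypothesis, the density bounds in (2) hold with $L=\min_c(\underline{p_c}-q_c)$ and $U_c=\overline{p_c}-q_c$, and $\alpha$ equals (1). Our density assumption is thus weaker than the one used in that proof.

**Definition 1.** An online algorithm accepts or rejects each tenant on arrival and respects all capacities with probability one. It is *$\rho$-competitive* if $\mathrm{OPT}\le\rho\,\mathbb E W$ for every sequence that satisfies (2) and is fixed in advance.

**Definition 2** ([8], [9])**.** Two sequences of equal length are *$n$-neighbors* if they differ only in the type of tenant $n$. A pricing algorithm is *$(\varepsilon,\delta)$-private* if the price sequences $Y,Y'$ that it posts on any two neighbors satisfy

$$\Pr[Y\in S]\le e^\varepsilon\Pr[Y'\in S]+\delta\quad\text{for all events }S.$$

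An online algorithm is *$(\varepsilon,\delta)$-jointly private* if, for every $n$ and all $n$-neighbors, this inequality holds for the vector of decisions on the tenants other than $n$.

In our algorithms, each decision depends only on the prices and the tenant's own type. Privacy therefore implies joint privacy, as in the billboard lemma of [10]. As in DPoS, the MVNO sees the demands of the tenants who rent and sees no valuations.

## 3 Algorithm Design

### 3.1 The Primal-Dual Approach

The MVNO posts unit prices $q_c+p_c$, where the *markups* $p_c\ge0$ never decrease. Tenant $n$ rents if and only if $u_n\ge p\cdot d_n$. The prices alone will enforce the capacities, so the MVNO never refuses a willing tenant. We bound the offline welfare by weak duality.

**Proposition 1.** *For every vector $p\ge0$, we have $\mathrm{OPT}\le\sum_n(u_n-p\cdot d_n)_++\|p\|_1$.*

*Proof.* For feasible $x$, write $\sum_nu_nx_n=\sum_n(u_n-p\cdot d_n)x_n+\sum_cp_c\sum_nd_n^cx_n$ and bound the two sums separately. ∎

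Both algorithms observe loads only through noise. Given an accuracy $\nu>0$, a *reading* of a load $y$ is $\tilde y=y+Z-\nu$. Here $Z$ is a fresh Laplace variable of scale $\nu/\ell$, clipped to $[-\nu,\nu]$. Thus

$$y-2\nu\le\tilde y\le y.\tag{3}$$

### 3.2 The Ledger Algorithm

Fix an integer $s$ with $\log\ell\le s\le\log C$. Let $J$ be the least even integer with $2^{s(J-2)}\ge C^2$, and put

$$\tau=\frac1{144\,C^{4/s}\log_C\Gamma},\qquad R=\frac s\tau,\qquad \nu=\frac1{3R},\qquad K=8R\ell\,12^s.$$

Since $\ell>4$, we have $s\ge3$ and $C\ge8$. Also $J<4+(2\log C)/s$. It follows that

$$2^J\le16\,C^{2/s},\qquad J+1\le\min\{C,\ell\},\qquad R\le208\,\alpha\, C^{4/s}.\tag{4}$$

The algorithm works in *eras*, each with a price scale $f$. Every tenant accepted in the current era belongs to exactly one of the *ledgers* $0,\dots,J$. Write $y_c^j$ for the total demand of the tenants in ledger $j$ for resource $c$. Ledger $j$ has the pricing function and jump size

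$$\psi_j(y)=f\Big(\frac{y}{2^j\tau}\Big)^s,\qquad \beta_j=\frac{2^{sj}f}{\ell}.$$

At the start of an era, the ledgers are empty and all *records* $m_c^j$ are zero. Each pair $(c,j)$ also receives a fresh independent Poisson process of *marks* on $(0,\infty)$. The expected number of its marks in $(0,y]$ is $\psi_j(y)/\beta_j$. The marks can be sampled as they are needed.

**Algorithm 1 (Ledger pricing).** Set $p=0$ and $f=L/C$, and start an era. For each arriving tenant $n$:

1. Post the prices $q+p$. Write $b_n=f\|d_n\|_1+p\cdot d_n$.
2. If the tenant rents, place it in the largest even ledger $j\le J$ with $\ell\beta_j\|d_n\|_\infty\le b_n$. (Ledger $0$ always qualifies.) Set its *exposure* to zero.
3. Whether or not it rents, do the following for $j=0,\dots,J$ and, within each $j$, for $c=1,\dots,C$.
   - **(a)** Take a reading $\tilde y$ of $y_c^j$. Let $k$ be the number of marks of $(c,j)$ in $(m_c^j,\tilde y]$. Set $m_c^j\leftarrow\max\{m_c^j,\tilde y\}$ and $p_c\leftarrow p_c+k\beta_j$.
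   - **(b)** If $\psi_j(m_c^j)\ge C^2f$, or if $k\ge1$ and $j\ge J-1$, end the era. To do so, set $f\leftarrow Cf$, add the new $f$ to every markup, start a new era, and go to the next tenant.
   - **(c)** Otherwise, add $kd_i^c$ to the exposure of each tenant $i$ in ledger $j$. If that exposure is now at least $K\|d_i\|_\infty$, *promote* $i$ to the smallest odd ledger above $j$ and reset its exposure.

Tenants enter even ledgers only on arrival, and odd ledgers only by promotion. Promotions occur only from ledgers $j\le J-2$.

### 3.3 The Exponential Pricing Functions

For larger $B$, one record per resource suffices. Fix $\eta\in(0,1]$, and put

$$\gamma=\frac{\eta}{10\alpha},\qquad \nu=\frac\gamma3,\qquad a=\frac{\alpha}{1-2\gamma},\qquad \phi_c(y)=\frac{U_c}{\Gamma}\,e^{ay-1}.$$

Unlike the pricing functions of DPoS, these have no flat initial segment. Their initial values add up to less than $L$.

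**Algorithm 2 (Exponential pricing).** Start with all records $m_c=0$. Offer each tenant the markups $p_c=\phi_c(m_c)$. After every arrival and for every $c$, take a reading $\tilde y$ of the total load $y_c$ and set

$$m_c\leftarrow\max\big\{m_c,\ \gamma\lfloor\min\{\tilde y,1\}/\gamma\rfloor\big\}.$$

This takes $O(C)$ operations per arrival.

## 4 Theoretical Analysis

We use one concentration inequality twice. Let $X_1,X_2,\dots$ be a sequence of bounded length. Suppose that, given the past, $X_t$ is Bernoulli or Poisson with mean $\mu_t$, and that $w_t\in[0,1]$ is determined by the past. Then

$$\mathbb E_te^{-w_tX_t}\le e^{-\mu_t(1-e^{-w_t})}\le e^{-w_t\mu_t/2},$$

where $\mathbb E_t$ is the conditional expectation. Markov's inequality for the resulting supermartingale gives

$$\Pr\Big[\sum_tw_t\mu_t>2\sum_tw_tX_t+2\ell\Big]\le e^{-\ell}.\tag{5}$$

### 4.1 Privacy Accounting

The next proposition is a weighted form of the charging arguments of [14] and [15]. We prove the version that we need.

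**Proposition 2.** *Consider a pricing algorithm that takes at most $NC^2$ readings. Suppose that the following hold after fixing some randomness that is independent of the types and of the noise.*

1. *Each reading has a discrete outcome, which is a function of the reading and the earlier outcomes. The earlier outcomes designate one outcome as quiet. The others are called loud.*
2. *The prices and the schedule of readings are functions of the earlier outcomes.*
3. *The load read at step $t$ is $\sum_na_{n,t}$, where $a_{n,t}\in[0,1/B]$ depends only on the type of tenant $n$ and the earlier outcomes.*
4. *For some $K^*\ge\ell$, we have $B\sum_{t\text{ loud}}a_{n,t}\le K^*$ for every tenant, type and outcome sequence.*

*If $B\ge26\,\ell^{3/2}\sqrt{K^*}/(\varepsilon\nu)$, then the algorithm is $(\varepsilon,\delta)$-private.*

*Proof.* First use unclipped noise. Fix a tenant $n$, and compare the law of the outcomes with the law obtained by omitting $a_{n,t}$ from every load. The second law does not depend on the type of $n$. Call the two laws $P$ and $Q$, in either order, and work under $P$.

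Put $w_t=Ba_{n,t}$ and $\lambda=\ell/(\nu B)$, so that $\lambda\le\varepsilon/(26\sqrt{K^*\ell})$. Let $Z_t$ be the logarithm of the ratio of the conditional probabilities of outcome $t$ under $P$ and $Q$. The form of the Laplace density gives $|Z_t|\le\lambda w_t$.

Let $\mu_t$ and $\mu'_t$ be the conditional probabilities of a loud outcome under $P$ and $Q$. On the quiet outcome, $|Z_t|\le4\lambda w_t\mu_t$. This is clear if $\mu_t\ge1/4$. Otherwise $|\mu_t-\mu_t'|\le2\lambda w_t\mu_t$, and both probabilities lie in $[0,1/2]$, where $\ln(1-x)$ is $2$-Lipschitz. Hence

$$\mathbb E_tZ_t^2\le5\lambda^2w_t\mu_t.$$

We have $\mathbb E_te^{-Z_t}=1$, and $e^x\le1+x+x^2$ for $|x|\le1$. Therefore $\mathbb E_tZ_t\le\mathbb E_tZ_t^2$. Take $r=4\ell/\varepsilon$, which satisfies $r\ge1$ and $r\lambda\le1$. Then

$$\mathbb E_te^{rZ_t}\le\exp(10r^2\lambda^2w_t\mu_t).$$

By (5), we have $\sum_tw_t\mu_t\le4K^*$ except with probability $e^{-\ell}$. A second use of Markov's inequality shows that, except with total probability $2e^{-\ell}$,

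$$\sum_tZ_t\le40r\lambda^2K^*+\ell/r\le\varepsilon/2.$$

Thus $P(S)\le e^{\varepsilon/2}Q(S)+2e^{-\ell}$ for every $S$. Applying this twice compares any two types of tenant $n$, with parameters $(\varepsilon,6e^{-\ell})$.

Finally, clipping changes each law by at most $NC^2e^{-\ell}$ in total variation. The additive error becomes at most $(6+4NC^2)e^{-\ell}\le\delta$. ∎

### 4.2 The Competitive Ratio of the Ledger Algorithm

In this subsection we assume

$$B\ge10^6\,\alpha^{3/2}\,\ell^{5/2}\,4^s\,C^{6/s}/\varepsilon.\tag{6}$$

In particular, $1/B\le\nu$.

Once $y_c^j$ has been read, ledger $j$ can only lose tenants until the next arrival. So (3) implies that, when tenant $n$ arrives,

$$y_c^j+d_n^c\le m_c^j+3\nu=m_c^j+\tau/s.\tag{7}$$

This also holds at the start of an era. Define

$$z_c^j=\max\Big\{1,\ \max_{i\le j}\frac{m_c^i}{2^i\tau}\Big\}.$$

From (7) and $j+1\le2^j$, we obtain at every arrival

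$$y_c^j+d_n^c\le\Big(1+\frac1s\Big)z_c^j\,2^j\tau,\qquad \sum_{i\le j}y_c^i+d_n^c\le3z_c^j\,2^j\tau.\tag{8}$$

**Proposition 3.** *Algorithm 1 never exceeds a capacity.*

*Proof.* At each arrival, step 3(b) guarantees $z_c^J\le C^{2/s}$. By (8) and (4), the amount of resource $c$ rented in one era is at most

$$3C^{2/s}2^J\tau\le48C^{4/s}\tau=\frac1{3\log_C\Gamma}.$$

Number the eras from $0$. In era $g\ge1$, all markups are at least $f=LC^{g-1}$. A tenant who rents resource $c$ must face a markup $p_c\le U_c\le L\Gamma$. Hence at most $2+\log_C\Gamma\le3\log_C\Gamma$ eras contain a rental. ∎

**Proposition 4.** *Algorithm 1 is $(\varepsilon,\delta)$-private.*

*Proof.* Fix all the marks. The outcome of a reading consists of $k$ and of whether the era ends. It is quiet if $k=0$ and the era continues.

Earlier outcomes determine which marks have already been counted, so $k$ is a function of those outcomes and $\tilde y$. Before the reading, $\psi_j(m_c^j)<C^2f$. The first test in step 3(b) is therefore equivalent to $\psi_j(\tilde y_+)\ge C^2f$. Thus the exact values of the records are not needed to compute the outcomes.

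The outcomes determine the prices and the schedule. Together with a tenant's own type, they determine its decision, its ledger and its exposure. Let $a_{n,t}=d_n^c$ if step $t$ reads $y_c^j$ while $n$ is in ledger $j$, and let $a_{n,t}=0$ otherwise. Conditions 1–3 of Proposition 2 hold. By (4), there are at most $NC(J+1)\le NC^2$ readings.

Consider the loud readings of one ledger during the stay of tenant $n$. All but the last have $k\ge1$ and leave its exposure below $K\|d_n\|_\infty\le K/B$. The stay therefore contributes at most $K+1$ to $B\sum_{t\text{ loud}}a_{n,t}$. A tenant visits at most $J+1\le\ell$ ledgers, so we may take $K^*=9R\ell^212^s$.

Proposition 2 now requires $B\ge234\,\ell^{5/2}R^{3/2}12^{s/2}/\varepsilon$. This follows from (4) and (6). ∎

We next show that the random jumps do not undercharge by much. Call arrival $n$ *good* if, at that moment and for every $j\le J$,

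$$\sum_cd_n^c\Big(f+\sum_{i\le j}\psi_i(m_c^i)\Big)\le2b_n+2\ell\beta_j\|d_n\|_\infty.\tag{9}$$

**Proposition 5.** *With probability at least $1/2$, all arrivals are good.*

*Proof.* Before a reading of $y_c^i$, the marks of $(c,i)$ above $m_c^i$ have not been inspected. Given the past and the new reading, $k$ is therefore Poisson. Its mean is the increase of $\psi_i(m_c^i)$ divided by $\beta_i$.

Fix $n$, $j$ and an era. Consider the readings of ledgers $i\le j$ made in that era before arrival $n$. Give a reading of $y_c^i$ the weight

$$\frac{\beta_id_n^c}{\beta_j\|d_n\|_\infty}\le1.$$

These weights are admissible in (5) because $d_n$ is fixed in advance. The jumps of these readings contribute at most $p\cdot d_n$ to the bill of tenant $n$. So (5) shows that, except with probability $e^{-\ell}$, inequality (9) holds if $n$ arrives in this era. There are at most $N^2C$ choices of $n$, $j$ and the era, and $N^2Ce^{-\ell}\le1/2$. ∎

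Stop the run just before the first arrival that is not good, if there is one. For the stopped run, define three quantities:

- $W'\le W$ is its welfare.
- $\Pi$ is the sum of all jumps $k\beta_j$ made in step 3(a).
- $\Phi$ is the sum, over all eras and all pairs $(c,j)$, of the last value of $\psi_j(m_c^j)$ in the era.

The Poisson property above gives $\mathbb E\Pi=\mathbb E\Phi$. Both are finite, since all readings are at most $1$ and there are at most $N+1$ eras.

**Proposition 6.** *In the stopped run, $\Phi\le8eRW'+\Pi/2$.*

*Proof.* Fix an era and a pair $(c,j)$ whose last record is positive. Let $A$ be the set of tenants in ledger $j$ when that record was set. By (3), the record is at most $\sum_{n\in A}d_n^c$. By convexity, its contribution to $\Phi$ is at most

$$\sum_{n\in A}d_n^c\,\psi_j'\Big(d_n^c+\sum_{i\in A,\ i<n}d_i^c\Big).\tag{10}$$

Charge each term to the visit of tenant $n$ to ledger $j$. We bound the total charge of a visit, summed over $c$, using the state at the arrival of $n$. We use the inequalities

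$$\psi_j'(y)\le Rf\Big(\frac y{2^j\tau}\Big)^{s-1},\qquad f\,(z_c^j)^{s-1}\le f+\sum_{i\le j}\psi_i(m_c^i).\tag{11}$$

*Visits to an even ledger $j$.* The earlier members of $A$ entered ledger $j$ on arrival, so they were there when $n$ arrived. The argument of $\psi_j'$ in (10) is thus at most $y_c^j+d_n^c$. By (8), (9), (11) and the entry rule, the charge is at most

$$eR\big(2b_n+2\ell\beta_j\|d_n\|_\infty\big)\le4eRb_n.$$

The tenant rented, so $p\cdot d_n\le u_n$. We also have $f\|d_n\|_1\le u_n$. In the first era this holds because $f=L/C$, and in later eras it holds because every markup is at least $f$. Hence $b_n\le2u_n$. Each accepted tenant visits exactly one even ledger, so these charges total at most $8eRW'$.

*Visits to an odd ledger $j$.* Suppose that $n$ was promoted from ledger $j_0$, so that $j\le j_0+2\le J$. Tenants only move upwards. The earlier members of $A$ were therefore in ledgers $0,\dots,j$ when $n$ arrived. By the second inequality of (8), together with (9) and (11), the charge is at most

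$$3^sR\big(2b_n+2\ell\beta_j\|d_n\|_\infty\big).$$

The entry ledger of $n$ was at most $j_0\le J-2$. Its maximality gives $b_n<\ell\beta_{j_0+2}\|d_n\|_\infty$. Since $\beta_j\le\beta_{j_0+2}=4^s\beta_{j_0}$, the charge is at most

$$4R\ell\,12^s\beta_{j_0}\|d_n\|_\infty=\tfrac12\,\beta_{j_0}K\|d_n\|_\infty.$$

This is at most $\beta_{j_0}/2$ times the exposure that $n$ accumulated in ledger $j_0$. A reading of $y_c^{j_0}$ adds total exposure at most $ky_c^{j_0}\le k$, by Proposition 3. The same reading adds $k\beta_{j_0}$ to $\Pi$. So the charges of all promotions total at most $\Pi/2$. ∎

**Theorem 1.** *Assume (2). Let $s$ be an integer with $\log\ell\le s\le\log C$, and let $B$ satisfy (6). Then Algorithm 1 respects all capacities, is $(\varepsilon,\delta)$-private, and is $O(\alpha\,C^{4/s})$-competitive, with an absolute implied constant.*

*Proof.* Only the ratio remains to be proved. Proposition 6 and $\mathbb E\Pi=\mathbb E\Phi$ give $\mathbb E\Phi\le16eR\,\mathbb EW$.

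Ending an era of scale $f$ adds $C^2f$ to $\|p\|_1$. If the first test of step 3(b) ended the era, then the era contributes at least $C^2f$ to $\Phi$. If the second test ended it, then the era contributes at least $\beta_{J-1}$ to $\Pi$, and $\beta_{J-1}\ge C^2f$ because $2^s\ge\ell$. The final markups of the stopped run therefore satisfy $\|p\|_1\le2\Pi+\Phi$.

When all arrivals are good, apply Proposition 1 to the final markups. Tenants who declined contribute zero, so $\mathrm{OPT}\le W+2\Pi+\Phi$. By Proposition 5,

$$\tfrac12\,\mathrm{OPT}\le\mathbb EW+3\,\mathbb E\Phi\le(1+48eR)\,\mathbb EW.$$

The bound on $R$ in (4) completes the proof. ∎

### 4.3 The Leading Constant

**Theorem 2.** *Assume (2), let $\eta\in(0,1]$, and let $B\ge2500\sqrt C\,\ell^2(\alpha/\eta)^{3/2}/\varepsilon$. Then Algorithm 2 respects all capacities and is $(\varepsilon,\delta)$-private. On every run, $\mathrm{OPT}\le(1+\eta)\alpha W$.*

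*Proof.* Let the outcome of a reading be the new record, and call it quiet if the record is unchanged. Each resource has at most $1/\gamma$ loud readings. Proposition 2 with $K^*=C\ell/\gamma$ gives privacy.

By (3) and $1/B\le\nu$, at every arrival

$$m_c\le y_c,\qquad y_c+d_n^c\le m_c+2\gamma.\tag{12}$$

A rental of resource $c$ requires $\phi_c(m_c)\le U_c$, that is, $m_c\le\alpha/a=1-2\gamma$. So the capacities hold.

If no tenant declines, then $W=\mathrm{OPT}$. Suppose that some tenant declines. Write $\phi(y)=(\phi_c(y_c))_c$ and $\Psi(y)=\|\phi(y)\|_1$. Initially $\Psi=L/e$. At a refusal we have $L\|d_n\|_\infty\le u_n<p\cdot d_n$, and hence $\Psi>L$.

Let the loads grow linearly during each rental, and let $y^0$ be the point at which $\Psi(y^0)=L$. For the analysis, split the tenant being served at that point into two proportional parts. Call the rentals before $y^0$ *early* and the others *late*.

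The vectors $r=\phi(y^0)/L$ and $w=(U_c/(L\Gamma))_c$ are probability vectors. Relative entropy is nonnegative, so

$$0\le\sum_cr_c\ln\frac{r_c}{w_c}=a\,r\cdot y^0-1.$$

Thus $\phi(y^0)\cdot y^0\ge L/a$.

Apply Proposition 1 to the final vector $\phi(y)$, which dominates all posted markups. Tenants who declined contribute zero.

Let $W_0$ be the early welfare. Every early rental has $u_n\ge L\|d_n\|_\infty\ge\phi(y^0)\cdot d_n$. Hence $W_0\ge L/a$, and the early rentals contribute at most $W_0-L/a$. Adding $\Psi(y^0)=L$ gives at most $aW_0$.

Now consider a late rental with net value $u$ and markup payment $\pi\le u$. It contributes at most $u-\pi$. By (12), it increases $\Psi$ by at most $ae^{2a\gamma}\pi$. These two amounts total at most $ae^{2a\gamma}u$.

Consequently $\mathrm{OPT}\le ae^{2a\gamma}W$. We have $a\le\alpha e^{\eta/4}$ and $2a\gamma\le\eta/4$. The ratio is therefore at most $\alpha e^{\eta/2}\le(1+\eta)\alpha$. ∎

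With exact readings, (12) needs only $1/B\le\gamma$. So without privacy, ratio $(1+\eta)\alpha$ is available as soon as $B\ge10\alpha/\eta$.

For completeness, we check that the leading constant cannot be lowered in general. The argument is the increasing-density argument of [3], applied to the average load.

**Proposition 7.** *Let $U_c=\theta L$ for all $c$, with $\theta\ge2$, and let $N\ge(m+1)BC$ for an integer $m\ge1$. Every $\rho$-competitive online algorithm has $\rho\ge1+m(1-\Gamma^{-1/m})$. This bound tends to $\alpha$ as $m\to\infty$.*

*Proof.* The intervals $[C/b,\theta C/b]$ for $b=1,\dots,C$ cover $[1,\Gamma]$. For $i=0,\dots,m$, choose $b$ whose interval contains $z_i=\Gamma^{i/m}$. Batch $i$ contains $B$ tenants for each of the $C$ cyclic shifts of a set of $b$ consecutive resources. Each tenant demands $1/(bB)$ of each resource in its set and has net value $z_iL/(BC)$. These types satisfy (2). The batch by itself is feasible and has welfare $z_iL$.

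Present the batches in order. Let $x_i$ be the expected load rented to batch $i$, averaged over the resources. The input may stop after any batch, so $S_j=\sum_{i\le j}z_ix_i\ge z_j/\rho$. Summation by parts gives

$$1\ge\sum_ix_i=\frac{S_m}{z_m}+\sum_{j<m}S_j\Big(\frac1{z_j}-\frac1{z_{j+1}}\Big)\ge\frac{1+m(1-\Gamma^{-1/m})}{\rho}.\qquad∎$$

### 4.4 A Lower Bound for Jointly Private Algorithms

We construct an input in which a quarter of the tenants can be served together, while a long hidden chain of tenants shares one resource. Privacy will force the algorithm to accept the chain at nearly its overall acceptance rate.

Assume that $C\ge16$, $B\ge2^{\sqrt{\log C}}$, $N\ge BC$ and $\delta\le1/C$. Put

$$D=\Big\lfloor\frac{\log C}2\Big\rfloor,\qquad \bar r=\Big\lfloor\frac{\log C}{114\log B}\Big\rfloor,\qquad T=2^{\bar r}DB,\qquad h=T^6,\qquad H=T^9.$$

Both $D$ and $2^{\bar r}$ are at most $B$, so $T\le B^3$. If $\bar r\ge1$, then $\delta\le B^{-114}\le T^{-3}$.

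Every tenant will have net value $L/B$ and will demand $1/B$ of each resource in a nonempty set. Such types satisfy (2). An input is then a $0/1$ matrix whose rows are tenants and whose columns are resources.

A *rule* is an online, $(\varepsilon,\delta)$-jointly private decision procedure for these inputs whose law is unchanged by renaming the resources. A rule need not respect the capacities. Any jointly private online algorithm becomes a rule if we first permute the resource names uniformly at random. This preserves feasibility and the competitive guarantee on these inputs.

We will use the following observation. Fix a prefix of the input, and consider continuations that use only resources unused in the prefix. The decisions of a rule on these continuations again form a rule.

A *pattern* is a $0/1$ matrix with no zero row. For $0\le r\le\bar r$ and a pattern $M$ with $2^rDB$ rows, we define a random input $G_r(M)$. It has two hidden components:

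- a *chain*, which is a subsequence of the tenants, one for each row of $M$;
- a *pool*, which is a list of resources, one for each column of $M$.

Only chain tenants use the pool, and they use it according to $M$.

**Level $0$.** Take a binary tree of depth $D$. Give each leaf its own list of resources, one for each column of $M$, and start at the root. In round $i=1,\dots,D$, a group of $B$ tenants arrives for each of the two children of the current node. The $b$-th tenant of a group uses row $(i-1)B+b$ of $M$ at every leaf of that child's subtree. After the round, move to a uniformly random child. The chain consists of the groups of the chosen children. The pool is the list of the final leaf.

**Level $r\ge1$.** Let $M_0$ and $M_1$ be the upper and lower halves of $M$, each with $m\le T$ rows. For $0\le t\le m$, a *block of type $t$* is a copy of $M_0$ in which all rows after row $t$ are set to zero. Form a pattern $Q$ by placing $H$ blocks side by side. There are $h$ blocks of each type $1,\dots,m$. The remaining $H-mh\ge h$ blocks have type $0$.

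1. Present $H$ independent copies of $G_{r-1}(Q)$ on disjoint resources.
2. Choose one of them, $I$, uniformly at random. Its pool is divided into the $H$ blocks of $Q$.
3. Take $H$ independent copies of $G_{r-1}(M_1)$ and a uniformly random bijection $\sigma$ from these copies to the blocks. Identify the pool of copy $j$ with block $\sigma(j)$, and keep its other resources fresh. Present these copies in order.

Fix a block $b^*$ of type $m$. This block is the new pool. The new chain is the chain of $I$ followed by the chain of copy $\sigma^{-1}(b^*)$. These are the only tenants that use the new pool, and they use it according to $M$.

**Proposition 8.** *Run any rule on $G_r(M)$. Let $x_{\rm all}$ and $x_{\rm ch}$ be the accepted fractions of all tenants and of the chain. Then*

$$\mathbb Ex_{\rm ch}\ge\mathbb Ex_{\rm all}-6r/T^2.$$

*Proof.* We use induction on $r$. At level $0$, the choice of a child is independent of the decisions in that round. The two expectations are then equal.

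Let $r\ge1$. The two halves of the input have equal numbers of tenants and equal numbers of chain tenants. It therefore suffices to prove the inequality within each half.

*First half.* Condition on the preceding copies and apply the induction hypothesis to each copy in turn. The index $I$ is independent of the first half and of the decisions on it. Averaging over $I$ gives the inequality with error $6(r-1)/T^2$.

*Second half.* Let $X_j$ be the accepted fraction of the chain of copy $j$. Exchanging two blocks of the same type is a renaming that leaves the first half unchanged. So $\mathbb EX_{\sigma^{-1}(b)}$ depends only on the type $t$ of the block $b$. Call this value $A_t$. We need a lower bound on $A_m$.

A copy attached to a block of type $0$ uses only resources that no earlier tenant has used. Condition on $I$, $\sigma$ and all earlier copies, and apply the induction hypothesis. Such copies make up a fraction $1-mh/H\ge1-T^{-2}$ of the second half. If $x_2$ is the accepted fraction of the second half, it follows that

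$$A_0\ge\mathbb Ex_2-T^{-2}-6(r-1)/T^2.\tag{13}$$

We now compare $A_t$ with $A_{t-1}$. Take the $h$ blocks of type $t$ and $h$ fixed blocks of type $t-1$. Let $S$ be the set of the $2h$ copies attached to them. Condition on the internal randomness of all copies, on $I$, on $S$, and on $\sigma$ outside $S$. For $j\in S$, put $\xi_j=1$ if $\sigma(j)$ has type $t$, and $\xi_j=-1$ otherwise. Then $\xi$ is uniform among the sign vectors with sum zero.

Name each block after the copy attached to it. Under this naming, the inputs for any two values of $\xi$ differ in the row of a single tenant, namely the $t$-th tenant in the chain of $I$. That tenant belongs to the first half. Joint privacy therefore applies to the random vector $X(\xi)=(X_j)_{j\in S}$.

Let $\xi'$ be an independent copy of $\xi$. We have $|\langle\xi,X\rangle|\le h$ for all $X\in[0,1]^S$. Applying the privacy inequality for each pair $(\xi,\xi')$ and averaging gives

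$$\mathbb E|\langle\xi,X(\xi)\rangle|\le e^\varepsilon\,\mathbb E|\langle\xi,X(\xi')\rangle|+\delta h.$$

The coordinates of $\xi$ are negatively correlated. Hence $\mathbb E\langle\xi,X\rangle^2\le2h$ for each fixed $X\in[0,1]^S$. Since $X(\xi')$ is independent of $\xi$, the right-hand side is at most $e\sqrt{2h}+\delta h$.

After the conditioning is removed, $\mathbb E\langle\xi,X(\xi)\rangle=h(A_t-A_{t-1})$. Therefore

$$|A_t-A_{t-1}|\le4/\sqrt h+\delta\le5/T^3.$$

Summing over $t=1,\dots,m$ gives $A_m\ge A_0-5/T^2$. Together with (13), this completes the induction. ∎

**Theorem 3.** *Let $C\ge16$, $B\ge2^{\sqrt{\log C}}$, $N\ge BC$, $\varepsilon\le1$ and $\delta\le1/C$. For any costs and any bounds $L\le U_c$, every $(\varepsilon,\delta)$-jointly private online algorithm has competitive ratio at least*

$$\frac{\log C}{64}\;C^{1/(114\log B)}.$$

*Proof.* Use $G_{\bar r}(M)$, where $M$ is a single column of $T$ ones.

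We first check its size. By induction, a pattern with $k$ columns needs at most $2^D(2H^2)^rk$ resources at level $r$. Moreover,

$$(2H^2)^{\bar r}\le T^{19\bar r}\le B^{57\bar r}\le\sqrt C.$$

So $C$ resources suffice. The number of tenants is $N'=2DB(2H)^{\bar r}\le BC$.

All $T$ chain tenants use one common resource. A feasible algorithm thus has $x_{\rm ch}\le B/T$. Since $6\bar r\le T$, Proposition 8 gives $\mathbb Ex_{\rm all}\le2B/T$.

Call a level-$0$ copy *free* if it lies in no second-half copy, at any level, that is attached to a block of positive type. The fraction of free copies is at least $(1-T^{-2})^{\bar r}\ge1/2$. Two copies created in the same step share a used resource only if one of them is attached to a block of positive type. Hence distinct free copies use disjoint resources.

In each free copy, accept the groups of the children that were not chosen. These groups use disjoint sets of leaves and contain half of the copy's tenants. This offline solution is feasible and serves at least $N'/4$ tenants.

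All net values are equal, so the ratio is at least $T/(8B)=2^{\bar r}D/8$. Finally, $D\ge(\log C)/4$ and $2^{\bar r}\ge\frac12C^{1/(114\log B)}$. ∎

### 4.5 The Resulting Trade-off

**Theorem 4.** *Assume (2).*

1. *For every fixed $\kappa\in(0,1/2]$, there is a constant $c_\kappa$ with the following property. If $B\ge c_\kappa C^\kappa\alpha^{3/2}\ell^{9/2}/\varepsilon$, then $(\varepsilon,\delta)$-private item prices achieve ratio $O_\kappa(\alpha)$.*

2. *Fix $\varepsilon\in(0,1]$ and $A\ge2$. Suppose that $\Gamma\le C^A$, $C^2\le N\le C^A$ and $C^{-A}\le\delta\le1/C$, and that $C$ is sufficiently large. For $2^{11\sqrt{\log C}}\le B\le C$, the best ratio $\rho^*$ of an $(\varepsilon,\delta)$-jointly private online algorithm satisfies*
$$\frac{\log C}{64}\,C^{1/(114\log B)}\ \le\ \rho^*\ \le\ O_A(\log C)\;C^{20/\log B}.$$
*The upper bound is attained by private item prices.*

*Proof.* For the first part, if $C<2\ell$, use Theorem 2 with $\eta=1$. Otherwise use Theorem 1 with

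$$s=\Big\lceil\max\Big\{\log\ell,\ \frac\kappa2\log C\Big\}\Big\rceil\le\log C.$$

Then $4^s\le4\ell^2C^\kappa$ and $C^{1/s}\le2^{2/\kappa}$.

For the second part, the lower bound is Theorem 3. For the upper bound, take $s=\lfloor(\log B)/4\rfloor$. Here $\alpha$ and $\ell$ are $O_A(\log C)$. For large $C$, we therefore have $s\ge\log\ell$ and $s\ge(\log B)/5$. Moreover,

$$4^s\le B^{1/2},\qquad C^{6/s}\le B^{30/121}\le B^{1/4},\qquad 10^6\alpha^{3/2}\ell^{5/2}/\varepsilon\le B^{1/4}.$$

So (6) holds, and Theorem 1 gives the bound. ∎

Decreasing $B$ enlarges the set of admissible inputs. Under the other assumptions of the second part, every $B<2^{11\sqrt{\log C}}$ therefore has $\rho^*\ge2^{\Omega(\sqrt{\log C})}$. Under those assumptions, $\rho^*=O(\alpha)$ holds if and only if $B\ge C^{\Omega(1)}$.

## 5 Related Works

Exponential prices for online packing go back to Awerbuch, Azar and Plotkin [4], and Buchbinder and Naor [5] developed their primal-dual analysis. The optimal single-resource ratio is due to Zhou, Chakrabarty and Lukose [3]. Tan et al. [2] treat supply costs, and order-optimal multidimensional algorithms appear in [6] and [7]. These works, like [1], give no differential privacy guarantee. Our level-$0$ input is a halving construction of the kind used for the non-private lower bounds in [4] and [5]. Polynomial potentials are familiar from online load balancing [19].

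Kearns et al. [9] introduced joint privacy, and Hsu et al. [10] obtained it in allocation problems through private prices. Huang and Zhu [11] showed that, up to logarithmic factors and for fixed accuracy, supply $\sqrt C/\varepsilon$ is necessary and sufficient for additively near-optimal private packing. Their online algorithm assumes random arrival order and needs supply of order $\sqrt{CN}/\varepsilon$. Their lower bound does not conflict with Theorem 1, because it concerns additive near-optimality and agents who choose among many bundles.

For adversarial arrivals, Blum et al. [13] study sequential games with private public counters, where each player's contribution has bounded $\ell_1$ norm. Yang et al. [12] study competitive guarantees for online allocation under standard, joint and local privacy. Algorithm 2 follows the established method of pricing from noisy counters [10], [13]. Our main contribution is the range $B\ll\sqrt C$ with unrestricted bundle sizes. To our knowledge, neither the upper nor the lower bound in Theorem 4 was known in this range.

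Two of our tools are borrowed from the privacy literature. The first is to charge an individual only for the informative answers that it affects. This comes from Kaplan, Mansour and Stemmer [14] and from Cohen and Lyu [15], with a precursor in Gupta et al. [16]. In that method, an individual is dropped once its budget is used up. An accepted tenant still occupies capacity, which is why our algorithm promotes it to another ledger. The second tool is the staircase of block types in Section 4.4, which is the fingerprinting code of Boneh and Shaw [17]. Bun, Ullman and Vadhan [18] established fingerprinting codes as a source of privacy lower bounds. Our recursion uses the code to double the hidden load at each level.

## 6 Concluding Remarks

Under bounded net value densities and sufficiently small demands, the ratio stated for DPoS can be approached arbitrarily closely with indivisible requests and differentially private prices. Its order of magnitude is retained when each capacity holds only $C^\kappa/\varepsilon$ requests, up to polylogarithmic factors. In the polynomial setting of Theorem 4, some positive power of $C$ is also necessary.

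We have not optimized the constants, and the two constants in the exponent of Theorem 4 are far apart. The optimal private ratio remains open for $B<2^{11\sqrt{\log C}}$, and also when $B=C^{o(1)}$ and the density spread is superpolynomial. We also do not know the least power of $C$ that permits ratio $(1+o(1))\alpha$.
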